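# NONCONVERGENCE OF ADMM FOR ALL LARGE PENALTY PARAMETERS ON A NONCONVEX PROBLEM WITH POLYNOMIAL COUPLING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo, Han and Wu proved, under the Kurdyka–Łojasiewicz inequality, that a bounded sequence generated by the alternating direction method of multipliers (ADMM) for a nonseparable nonconvex problem converges once the penalty parameter $\beta$ exceeds a threshold. The threshold depends on the iterates, which themselves depend on $\beta$. We show that this circularity cannot be removed. We construct a semialgebraic problem that satisfies their assumptions on the data, has the coupling term $\frac12(x_1y_4-x_2)^2$, and has its global minimizer as its only critical point. From one fixed start, the ADMM sequence is bounded and stays away from stationarity for every $\beta\ge2$, and no $\beta>0$ meets the threshold.

We then consider general semialgebraic data under the same assumptions, with feasible starts and their natural multipliers. The iterates from each such start are bounded uniformly in large $\beta$ exactly when all subgradient trajectories of the reduced objective are bounded, and in that case all sufficiently large penalties give convergence. Even then, the penalty required has no elementary bound in the dimension. For each $n\ge4$ we give such a problem, with $x\in\mathcal R^n$ and with $O(n)$ terms of fixed form, on which the ADMM from a fixed start fails to converge for every $\beta$ between $2$ and a tower of $n-2$ twos.

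**Key words:** *alternating direction method of multipliers, coupled objective function, penalty parameter, counterexample, subgradient trajectory*

**Mathematics Subject Classification:** *90C26, 65K10, 49J52, 49M27*

## 1 Introduction

This paper concerns the linearly constrained problem

$$\min\ f_1(x)+f_2(y)+H(x,y)\quad\text{s.t.}\quad Ax+y=b.\tag{1.1}$$

Here $x\in\mathcal R^n$ and $y\in\mathcal R^m$. The function $f_1$ is proper, lower semicontinuous and semiconvex with constant $\omega$, the gradient $\nabla f_2$ is $L_1$-Lipschitz, $\nabla H$ is Lipschitz on bounded sets, and $A^TA\succeq\mu I$ with $\mu>0$. For $\beta>0$, the augmented Lagrangian is

$$\mathcal L_\beta(x,y,\lambda):=f_1(x)+f_2(y)+H(x,y)-\lambda^T(Ax+y-b)+\frac\beta2\|Ax+y-b\|^2,\tag{1.2}$$

and the alternating direction method of multipliers (ADMM) is the iteration

$$\begin{cases}x^{k+1}\in\operatorname{argmin}_x\mathcal L_\beta(x,y^k,\lambda^k),\\ y^{k+1}\in\operatorname{argmin}_y\mathcal L_\beta(x^{k+1},y,\lambda^k),\\ \lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+y^{k+1}-b).\end{cases}\tag{1.3}$$

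When the smooth terms have globally Lipschitz gradients, a suitable penalty can be determined from the data. For $H\equiv0$ this was shown by Li and Pong [11] and by Guo, Han and Wu [7], and Themelis and Patrinos [12] found tight bounds. Wang, Yin and Zeng [13] treated coupled objectives under global Lipschitz and coercivity assumptions.

A global Lipschitz constant is unavailable even for bilinear least-squares terms. Guo, Han and Wu [8] allow such terms by using hypotheses like those of Bolte, Sabach and Teboulle [2]; see Assumption 3.1 below. Their Theorem 3.6 states that, if $\mathcal L_\beta$ is a Kurdyka–Łojasiewicz (KL) function, a bounded sequence generated by (1.3) converges to a critical point provided that

$$\beta>\max\Big\{\frac{L_3+\omega+\sqrt{(L_3+\omega)^2+16\mu M^2}}{2\mu},\ \frac{L_1+L_2+\sqrt{(L_1+L_2)^2+16(L_1^2+M^2)}}2\Big\}.\tag{1.4}$$

Here $L_2$ and $L_3$ bound the Lipschitz constants of $\nabla_yH(x^k,\cdot)$ and $\nabla_xH(\cdot,y^k)$, and $M$ is a Lipschitz constant of $\nabla H$ on a bounded product set containing the iterates. The result is summarized in [8] as convergence for a sufficiently large penalty. However, the right side of (1.4) depends on $\beta$ through the iterates. In [2] this difficulty does not arise, because $M$ does not restrict the parameters of the algorithm.

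We therefore fix the problem and the start, and ask whether a sufficiently large penalty exists and how large it must be. The answers are as follows.

1. **It need not exist** (Theorem 3.6). For a semialgebraic problem with $n=3$, a quartic $H$ and a unique critical point, the sequence from a fixed start is bounded and nonconvergent for every $\beta\ge2$. Hence (1.4) cannot be replaced by any threshold that depends only on the data and the start. The theorem of [8] is not contradicted, since (1.4) fails for every $\beta$.
2. **It exists if the subgradient trajectories are bounded** (Theorem 4.4). This holds for semialgebraic data under Assumption 3.1 and the feasible starts of Definition 2.2. The condition is equivalent to boundedness of the iterates from each such start, uniformly in large $\beta$.
3. **Under that condition it can still exceed a tower of $n-2$ twos** (Theorem 4.6).

The closest earlier counterexamples that we know are the two-cycles in [14, Example 3] and [15, Proposition C.1]. Both occur at arbitrarily large penalties, but both blocks are nonsmooth or constrained, and the start is chosen after the penalty. For its own model, [15] leaves open whether each fixed start has a threshold. In our example the last block is smooth, has the identity as its matrix, and the start is chosen before the penalty. Theorem 4.4 adapts to the ADMM the results of Josz [9] and of Josz, Lai and Li [10] on gradient and momentum methods. Our main contributions are the two negative results.

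Section 2 collects definitions and two facts from semialgebraic geometry. Section 3 contains the counterexample. Section 4 proves the criterion and the tower lower bound, and Section 5 concludes.

## 2 Preliminaries

We write $v^k:=(x^k,y^k)$, $w^k:=(x^k,y^k,\lambda^k)$, $G:=f_2+H$ and $t_+:=\max\{t,0\}$. The limiting subdifferential is denoted by $\partial$, and $d(x,S)$ is the distance from $x$ to $S$. We set $\operatorname{tow}(0):=1$ and $\operatorname{tow}(j+1):=2^{\operatorname{tow}(j)}$.

A proper lower semicontinuous function $f$ is *semiconvex* with constant $\omega$ if $f+\frac\omega2\|\cdot\|^2$ is convex. In that case

$$f(\zeta)\ge f(x)+\langle g,\zeta-x\rangle-\frac\omega2\|\zeta-x\|^2\qquad\text{for all }\zeta\text{ and all }g\in\partial f(x).\tag{2.1}$$

Together with lower semicontinuity, this gives the closedness property

$$x_i\to x,\quad g_i\in\partial f(x_i),\quad g_i\to g\quad\Longrightarrow\quad f(x_i)\to f(x),\quad g\in\partial f(x).\tag{2.2}$$

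**Definition 2.1.** The *reduced objective* of (1.1) is $\Phi(x):=f_1(x)+G(x,b-Ax)$. A *trajectory* is a locally absolutely continuous curve $x:[0,\infty)\to\operatorname{dom}f_1$ such that $-A^TA\dot x(\tau)\in\partial\Phi(x(\tau))$ for almost every $\tau$.

The function $\Phi$ satisfies (2.2). It also satisfies (2.1) on every ball, with a constant that depends on the ball. A point $(x,y,\lambda)$ is critical for $\mathcal L_\beta$ if and only if

$$0\in\partial\Phi(x),\qquad y=b-Ax,\qquad\lambda=\nabla_yG(x,y).$$

**Definition 2.2.** Let $x^0\in\operatorname{dom}f_1$. An ADMM sequence is *started at* $x^0$ if $y^0=b-Ax^0$ and $\lambda^0=\nabla_yG(x^0,y^0)$.

Such a start is feasible and does not depend on $\beta$. If a subproblem has several minimizers, our statements hold for every choice.

The next lemma is the semialgebraic case of the Sard theorem and the KL inequality of Bolte, Daniilidis, Lewis and Shiota. Part (ii) implies that proper lower semicontinuous semialgebraic functions are KL functions.

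**Lemma 2.3** ([1]). *Let $f$ be proper, lower semicontinuous and semialgebraic.*

(i) *The set of critical values $\{f(x):0\in\partial f(x)\}$ is finite.*

(ii) *For every bounded set $B$ and every $e\in\mathcal R$, there are $\eta,C>0$ and $\theta\in[\frac12,1)$ such that $|f(x)-e|^\theta\le C\,d(0,\partial f(x))$ whenever $x\in B$ and $|f(x)-e|\le\eta$.*

## 3 Nonconvergence

The hypotheses of [8] that involve only the data are the following.

**Assumption 3.1.** *The function $f_1$ is semiconvex with constant $\omega$, $\nabla f_2$ is Lipschitz, and:*

(i) *$f_1$, $f_2$ and $H$ are bounded below;*

(ii) *$\nabla_yH(x,\cdot)$ is globally Lipschitz for each $x$, and $\nabla_xH(\cdot,y)$ is globally Lipschitz for each $y$;*

(iii) *$\nabla H$ is Lipschitz on bounded sets;*

(iv) *$A^TA\succeq\mu I$ for some $\mu>0$.*

Under this assumption both subproblems in (1.3) have solutions, and their optimality conditions are

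$$\begin{cases}A^T\lambda^{k+1}+\beta A^T(y^{k+1}-y^k)-\nabla_xG(x^{k+1},y^k)\in\partial f_1(x^{k+1}),\\ \lambda^{k+1}=\nabla_yG(x^{k+1},y^{k+1}).\end{cases}\tag{3.1}$$

By (2.2) and the multiplier update, the limit of a convergent ADMM sequence is a critical point.

Both of our examples belong to one family. Write $x=(u,z,\xi)\in\mathcal R\times\mathcal R\times\mathcal R^{n-2}$ and $y=(\hat y,s)\in\mathcal R^n\times\mathcal R$, and take

$$A=-\begin{pmatrix}I\\0\end{pmatrix},\qquad b=0,\qquad f_2=0,\qquad H(x,y)=\frac12(us-z)^2.\tag{3.2}$$

The constraints say that $\hat y=x$ and $s=0$. Let

$$f_1(x)=h(\xi)+\frac{\psi(\xi)}{u^2}-\Big(\frac14+\frac\sigma u\Big)z^2\quad\text{on }X:=[8,\infty)\times[-1,1]\times\Xi,\tag{3.3}$$

and let $f_1=+\infty$ outside $X$. Here $\Xi$ is a product of closed intervals, $\sigma\in\{0,1\}$, and $h,\psi$ are $C^1$ on $\Xi$ with $h\ge0$ and $|\psi|\le1$. Conditions (i)–(iv) hold with $\mu=1$. The best Lipschitz constants in (ii) are $u^2$ and $1+s^2$, and they are bounded along bounded sequences. Semiconvexity will be checked for each example.

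**Remark 3.2.** The constraint $s=0$ acts on the product $us$ with the effective penalty $\beta/u^2$. When $\psi>0$, the objective pushes $u$ upward, and once $u$ is large compared with $\beta$ the state $z=s=0$ becomes repelling. When $\sigma=1$, the resulting motion of $z$ pulls $u$ back down. This feedback resembles the self-stabilization of gradient descent studied in [3].

In the rest of this section, $\beta\ge2$ and the ADMM is started at a point of $X$. By induction, $\hat y^k=x^k$ and $\lambda^k=(0,\ell_k)$ for a scalar $\ell_k$. Hence

$$x^{k+1}\in\operatorname{argmin}_x\Big\{f_1(x)+\frac12(us_k-z)^2+\frac\beta2\|x-x^k\|^2\Big\}.\tag{3.4}$$

When we consider a single step, we omit the index $k$ and mark the index $k+1$ by a prime. The optimality conditions give

$$\beta(u'-u)=F-(u's-z')s,\qquad F\ge\frac{2\psi(\xi')}{u'^3}-\frac{\sigma z'^2}{u'^2},\tag{3.5}$$

with equality in the second relation if $u'>8$. They also give, for all $k\ge0$,

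$$\ell_k=u_k(u_ks_k-z_k),\qquad\ell_{k+1}=\ell_k-\beta s_{k+1}.\tag{3.6}$$

The identity in our first lemma is an ADMM analogue of the balancing laws for gradient flows of homogeneous models [4].

**Lemma 3.3.** *For all $k$,*

$$u_{k+1}\le u_k+\frac1{4u_k},\qquad|\ell_k|\le\max_{j\le k}u_j.\tag{3.7}$$

*Moreover, $V:=\frac\beta2u^2-\frac{\ell^2}{2\beta}-s\ell-\frac12u^2s^2$ satisfies*

$$V'-V=u'F+\frac\beta2s'^2+\beta ss'-\frac\beta2(u'-u)^2-\frac{u'^2}2(s'-s)^2-\frac{s^2}2(u'^2-u^2).\tag{3.8}$$

*Proof.* Suppose that $u'>u$. Then $u'>8$, and (3.5) gives

$$(\beta+s^2)(u'-u)=F+s(z'-us)\le\frac2{u^3}+\frac1{4u}\le\frac1{2u}.$$

This proves the first bound. By (3.6),

$$\ell'=\frac{u'^2\ell+\beta(-u'z')}{u'^2+\beta},$$

which is a convex combination of $\ell$ and $-u'z'$. Since $\ell_0=-u_0z_0$, the second bound follows.

Multiplying (3.5) by $u'$ and using (3.6), we get

$$\beta u'(u'-u)=u'F-s\ell'+u'^2s(s'-s).$$

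Now (3.8) follows on substituting the three identities

$$\begin{aligned}\beta u'(u'-u)&=\tfrac\beta2(u'^2-u^2)+\tfrac\beta2(u'-u)^2,\\ -s\ell'&=(s'\ell'-s\ell)+\tfrac1{2\beta}(\ell'^2-\ell^2)+\tfrac\beta2s'^2+\beta ss',\\ u'^2s(s'-s)&=\tfrac12(u'^2s'^2-u^2s^2)-\tfrac12s^2(u'^2-u^2)-\tfrac12u'^2(s'-s)^2.\qquad\square\end{aligned}$$

To measure the distance from the state $z=s=0$, put

$$q:=us-z,\qquad p:=q+\frac z2,\qquad r:=\max\{|q|,4|p|\}.$$

Then $z=2(p-q)$ and $us=2p-q$, so $|z|\le\frac52r$ and $|us|\le\frac32r$. For each step, put

$$\kappa:=u'/u\in(0,2],\qquad\varepsilon:=\beta/u'^2,\qquad\nu:=2\sigma/u'.$$

**Lemma 3.4.** *There are $C\ge1$ and $\delta>0$, depending only on $\beta$, such that the following hold at every step with $|z'|<1$.*

(i) *$r\le Cr'$.*

(ii) *$r\le r'$, provided that $u'\ge5\beta$, $\nu\le\delta$ and $|\kappa-1|\le\min\{\delta,\varepsilon/2\}$.*

*Proof.* By (3.6), $uq=u'q'+\beta s'$. Since $|z'|<1$, the derivative of the objective in (3.4) with respect to $z$ vanishes at $x'$. These two facts can be written as

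$$q=\kappa\big((1-\varepsilon)q'+2\varepsilon p'\big),\qquad(\beta+\kappa)z+\kappa q=\Big(\beta+\frac12-\nu\Big)z'.\tag{3.9}$$

As $0<\kappa\le2$, $\varepsilon\le\beta/64$ and $\nu\le1/4$, part (i) follows.

In the situation of (ii), we have $\varepsilon\le1/(25\beta)$ and $|q|\le\kappa(1-\varepsilon/2)r'\le r'$. By (3.9), $p$ is a linear function of $(p',q')$ whose coefficients are continuous in $(\kappa,\nu,\varepsilon)$. At $\kappa=1$ and $\nu=0$ this function is

$$p=\frac{2\beta+1}{2\beta+2}\big(p'+\varepsilon(2p'-q')\big),$$

and therefore

$$4|p|\le\frac{2\beta+1}{2\beta+2}\Big(1+\frac6{25\beta}\Big)r'.$$

The factor multiplying $r'$ is less than one. By uniform continuity for $\varepsilon\in[0,1/(25\beta)]$, there is $\delta>0$ such that $4|p|\le r'$ whenever $|\kappa-1|\le\delta$ and $\nu\le\delta$. □

We now specify the first example:

$$n=3,\qquad\Xi=[-1,1],\qquad h=0,\qquad\psi(\xi)=1-2\xi_+^2,\qquad\sigma=1.\tag{3.10}$$

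On $X$, the function $f_1$ is $C^1$ and piecewise $C^2$, and every absolute row sum of its Hessian is less than one. Thus Assumption 3.1 holds with $\omega=1$, and both subproblems have unique solutions for $\beta\ge2$.

If $\xi\le0$, then $\xi'=\xi$. Indeed, $\xi'>0$ would require $\beta(\xi'-\xi)\le4\xi'/u'^2$, which is impossible, and $\psi$ is constant on $[-1,0]$. Hence $\psi(\xi^k)=1$ for all $k$ whenever $\xi^0\le0$.

**Lemma 3.5.** *In example (3.10), if $z_0\ne0$ and $\xi^0\le0$, then $\inf_kr_k>0$.*

*Proof.* Consider a step with $r'\le1/3$, so that $|z'|<1$. By Lemma 3.4(i), both $|u's|$ and $|z'|$ are bounded by a constant times $r'$. Thus (3.5) gives a constant $C_1$, depending only on $\beta$, such that

$$\beta(u'-u)\ge\frac2{u'^3}-\frac{C_1r'^2}{u'},\qquad\text{and}\qquad\beta|u'-u|\le\frac2{u'^3}+\frac{C_1r'^2}{u'}\ \text{ if }u'>8.\tag{3.11}$$

The second inequality implies

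$$|\kappa-1|\le\frac{2\varepsilon}{\beta^2}\Big(\frac2{u'^2}+C_1r'^2\Big).$$

We can therefore choose $U\ge5\beta$ and $\bar r\in(0,1/3]$ so that Lemma 3.4(ii) applies whenever $u'\ge U$ and $r'\le\bar r$. Decrease $\bar r$ until $C_1\bar r^2\le U^{-2}$. By the first inequality in (3.11), every step with $r'\le\bar r$ is then of one of two types:

(a) $u'\ge U$ and $r\le r'$;

(b) $u'<U$, $r\le Cr'$ and $u\le u'-1/(\beta U^3)$.

Let $N:=\lceil\beta U^4\rceil$ and suppose that $r_K\le C^{-N}\bar r$. Follow the sequence backward from the index $K$. As long as at most $N$ steps of type (b) have been met, we have $r\le C^Nr_K\le\bar r$, so the classification continues to apply. Once a step of type (b) is met, the steps before it are also of type (b). There cannot be $N$ of them, since $u$ would become negative. We therefore reach the index $0$ with $r_0\le C^Nr_K$.

It follows that $r_K\ge C^{-N}\min\{\bar r,r_0\}>0$ for every $K$. □

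We can now prove the main theorem.

**Theorem 3.6.** *The problem given by (3.2), (3.3) and (3.10) is semialgebraic and satisfies Assumption 3.1. Its augmented Lagrangian has exactly one critical point, which corresponds to the global minimizer $x^*=(8,0,1)$.*

*Fix any $x^0\in X$ with $z_0\ne0$ and $\xi^0\le0$. For every $\beta\ge2$, the ADMM sequence started at $x^0$ is bounded, does not converge, and satisfies*

$$\inf_kd\big(0,\partial\mathcal L_\beta(w^k)\big)>0.\tag{3.12}$$

*For this start, no $\beta>0$ satisfies (1.4).*

*Proof.* **Critical points.** On $X$,

$$\Phi(x)=\frac{1-2\xi_+^2}{u^2}+\Big(\frac14-\frac1u\Big)z^2\ge-\frac1{64}=\Phi(x^*).$$

Criticality in $z$ forces $z=0$. If $\xi\le0$, the derivative in $u$ is then negative. If $0<\xi<1$, the derivative in $\xi$ is negative. Hence a critical point has $\xi=1$, and the positive derivative in $u$ forces $u=8$.

**Boundedness.** Fix $\beta\ge2$ and suppose that $\{u_k\}$ is unbounded. For large $R$, let $K$ be the first index with $u_K\ge2R-1$, and let $J<K$ be the last earlier index with $u_J\le R+1$. By (3.7) and (3.6), we have $K-J\ge R-2$ and

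$$R\le u_k\le2R,\qquad|\ell_k|\le2R,\qquad|u_ks_k|\le3\qquad(J\le k\le K).$$

The constants below do not depend on $R$. From the definition of $V$,

$$V_K-V_J\ge\Big(\frac{3\beta}2-\frac2\beta\Big)R^2-O(R)>0\tag{3.13}$$

when $R$ is large.

On the other hand, for $J\le k<K$ we have $|s_k|,|s_{k+1}|\le3/R$, and (3.5) gives $|u_{k+1}-u_k|=O(1/R)$. Hence (3.8) yields

$$V_{k+1}-V_k\le-\frac{z_{k+1}^2}{2R}+\frac{C_2}{R^2}.\tag{3.14}$$

At these steps $\kappa\ge1/2$. If $|z_{k+1}|<1$, the second equation in (3.9) therefore bounds $|q_k|$, and hence $r_k$, by a constant times $|z_k|+|z_{k+1}|$. By Lemma 3.5, there is $c_0\in(0,1]$, independent of $R$, such that

$$z_k^2+z_{k+1}^2\ge c_0\qquad(J\le k<K).$$

The same inequality is trivial when $|z_{k+1}|=1$. Summing (3.14) gives

$$V_K-V_J\le(K-J)\Big(-\frac{c_0}{6R}+\frac{C_2}{R^2}\Big)<0$$

for large $R$, contrary to (3.13). So $\{u_k\}$ is bounded, and then $\{w^k\}$ is bounded by (3.7) and (3.6).

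**Nonconvergence.** Since $\xi^k=\xi^0\le0$, no cluster point is critical. In particular, the sequence does not converge. Boundedness and (2.2) now give (3.12).

Finally, $\mathcal L_\beta$ is a KL function, so [8, Theorem 3.6] shows that (1.4) fails for every $\beta\ge2$. It also fails for $\beta<2$, because it requires $\beta>L_2\ge64$. □

**Remark 3.7.** The same iterates occur with a convex $f_1$ if $H$ is allowed to be semialgebraic rather than polynomial. Multiply the expression in (3.3) by a $C^2$ semialgebraic cutoff with bounded derivatives that equals one on $X$ and is supported in $[4,\infty)\times[-2,2]^2$. The product is bounded and has a Lipschitz gradient. Add it to $H$, and let $f_1$ be the indicator function of $X$.

## 4 Extensions

We first identify a condition under which a sufficiently large penalty exists, and then show how large that penalty may have to be. The strategy for the first part is that of [9, 10]: follow a continuous trajectory, use the KL inequality near its limit, and use the finiteness of the set of critical values. For separable problems, the continuous limit of the ADMM appears in [6].

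In Lemmas 4.1–4.3, Assumption 3.1 holds, the data are semialgebraic, and the ADMM is started at a fixed $x^0\in\operatorname{dom}f_1$. Put

$$E_k:=\mathcal L_\beta(w^k),\qquad D_k:=\|v^{k+1}-v^k\|,\qquad\rho^k:=Ax^k+y^k-b,\qquad c:=\tfrac14\min\{\mu,1\}.$$

**Lemma 4.1.** *For every $R\ge\|x^0\|$ there are $\beta_R\ge1$ and $C_R>0$ with the following property. If $\beta\ge\beta_R$ and $\|x^i\|\le R$ for all $i\le k$, then*

$$E_k-E_{k+1}\ge c\beta D_k^2,\tag{4.1}$$

$$0\le E_{k+1}-\Phi(x^{k+1})\le\beta\|\rho^{k+1}\|^2\le D_k^2,\tag{4.2}$$

$$d\big(\beta A^T(y^{k+1}-y^k),\partial\Phi(x^{k+1})\big)\le C_RD_k.\tag{4.3}$$

*Consequently,*

$$\beta\sum_{i\le k}D_i^2\le C_0:=\frac{\Phi(x^0)-\inf\Phi}c.\tag{4.4}$$

*Proof.* We use induction on $k$, with the additional hypotheses $E_k\le E_0=\Phi(x^0)$ and $\|\rho^k\|\le1$. They hold for $k=0$, and they imply that $\lambda^k=\nabla_yG(v^k)$ is bounded in terms of $R$.

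Neither minimization increases $\mathcal L_\beta$. So each of the vectors $\rho=Ax^{k+1}+y^k-b$ and $\rho=\rho^{k+1}$ satisfies

$$\frac\beta2\|\rho\|^2-\|\lambda^k\|\|\rho\|\le E_0-\inf(f_1+G).$$

For large $\beta$, both have norm at most one. Then $\|A(x^{k+1}-x^k)\|\le2$, and all arguments of $G$ used below lie in a ball that does not depend on $\beta$ or $k$. Let $M_R$ be a Lipschitz constant of $\nabla G$ on this ball. By (3.1),

$$\beta\|\rho^{k+1}\|=\|\lambda^{k+1}-\lambda^k\|\le M_RD_k.$$

For large $\beta$, the two subproblem objectives are strongly convex on the segments joining consecutive iterates. The multiplier step increases $\mathcal L_\beta$ by $\beta\|\rho^{k+1}\|^2$. As in [8, Lemma 3.2], we obtain

$$E_k-E_{k+1}\ge\frac{\beta\mu-\omega-M_R}2\|x^{k+1}-x^k\|^2+\frac{\beta-M_R}2\|y^{k+1}-y^k\|^2-\frac{M_R^2}\beta D_k^2.$$

For large $\beta$, this gives (4.1) and completes the induction.

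At the index $k+1$,

$$E-\Phi(x)=G(x,y)-G(x,y-\rho)-\langle\nabla_yG(x,y),\rho\rangle+\frac\beta2\|\rho\|^2.$$

The sum of the first three terms has absolute value at most $\frac{M_R}2\|\rho\|^2$, so (4.2) holds for large $\beta$. At the same index,

$$\partial\Phi(x)=\partial f_1(x)+\nabla_xG(x,y-\rho)-A^T\nabla_yG(x,y-\rho),$$

and (4.3) follows from (3.1). Summing (4.1) and using (4.2) gives (4.4). □

**Lemma 4.2.** *Let $R\ge\|x^0\|$ and $e\in\mathcal R$. There are $\eta\in(0,1]$, $C>0$ and $\theta\in[\frac12,1)$, independent of $\beta\ge\beta_R$, with the following property. Suppose that $1\le J<K$, that $\|x^i\|\le R$ for $i<K$, and that $|E_i-e|\le\eta$ and $D_{i-1}^2\le\eta$ for $J\le i\le K$. Then*

$$\sum_{k=J}^{K-1}D_k\le D_{J-1}+C\big(|E_J-e|^{1-\theta}+|E_K-e|^{1-\theta}\big).$$

*Proof.* Choose $\eta\le1$ so that Lemma 2.3(ii) holds for $\Phi$ on the ball of radius $R+1$ with $2\eta$ in place of $\eta$. By (4.2) and (4.3),

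$$|E_i-e|^\theta\le|\Phi(x^i)-e|^\theta+D_{i-1}^{2\theta}\le C'\beta D_{i-1}\qquad(J\le i\le K).$$

Let $\varphi_i:=\operatorname{sign}(E_i-e)|E_i-e|^{1-\theta}$. Integrating $(1-\theta)|t-e|^{-\theta}$ over $[E_{k+1},E_k]$ gives

$$(1-\theta)(E_k-E_{k+1})\le C'\beta(D_{k-1}+D_k)(\varphi_k-\varphi_{k+1}).$$

When this is combined with (4.1), the factor $\beta$ cancels, and we get $D_k^2\le C''(D_{k-1}+D_k)(\varphi_k-\varphi_{k+1})$. Hence

$$D_k\le\tfrac14(D_{k-1}+D_k)+C''(\varphi_k-\varphi_{k+1}).$$

Summing over $J\le k<K$ proves the lemma. □

**Lemma 4.3.** *Consider ADMM sequences indexed by $j$, with penalties $\beta_j\to\infty$, and indices $k_j$ such that $\|x_j^k\|\le R$ for $k\le k_j$. Let $(x_j(\tau),y_j(\tau))$ be the piecewise linear curve that takes the value $v_j^{k_j+i}$ at $\tau=i/\beta_j$. Let $\mathcal E_j(\tau)$ be the value of $E$ at the index $k_j+\lceil\beta_j\tau\rceil$ in the $j$th sequence.*

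*Along a subsequence, $x_j(\cdot)$ converges locally uniformly to a trajectory $x(\cdot)$, and $\mathcal E_j$ converges pointwise to a nonincreasing function $\mathcal E$. If $x(\cdot)$ is bounded, then $\lim_{\tau\to\infty}\mathcal E(\tau)$ is a critical value of $\Phi$.*

*Proof.* Fix $T>0$ and put $R_T:=R+\sqrt{C_0(T+1)}$. For large $j$, induction on $i$, using (4.4) and the Cauchy–Schwarz inequality, shows that $\|x_j^{k_j+i}\|\le R_T$ for $i\le\beta_jT+1$. Lemma 4.1 therefore applies on $[0,T]$, and

$$\int_0^T\big(\|\dot x_j\|^2+\|\dot y_j\|^2\big)\,d\tau\le C_0.$$

By the Arzelà–Ascoli and Helly theorems and a diagonal argument, we may assume that the curves converge locally uniformly, that their derivatives converge weakly in $L^2$ on bounded intervals, and that $\mathcal E_j\to\mathcal E$ pointwise. The limit has $\dot x\in L^2(0,\infty)$. By (4.2) and lower semicontinuity, $y=b-Ax$ and $\Phi(x(\tau))\le\mathcal E(\tau)$.

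Apply (2.1) to $\Phi$ on the ball of radius $R_T+1$, with constant $\omega_T$, at the iterates and with the subgradients supplied by (4.3). By (4.2) and (4.4), replacing the values of $\Phi$ by $\mathcal E_j$ and the subgradients by $A^T\dot y_j$ causes an error that tends to zero uniformly. Integrate over a subinterval of $[0,T]$ and let $j\to\infty$. At each common Lebesgue point $\tau$ of $\dot y$ and $\mathcal E$, we obtain

$$\Phi(\zeta)\ge\mathcal E(\tau)+\langle A^T\dot y(\tau),\zeta-x(\tau)\rangle-\frac{\omega_T}2\|\zeta-x(\tau)\|^2$$

for all $\zeta$ in the ball. Taking $\zeta=x(\tau)$ shows that $\Phi(x(\tau))=\mathcal E(\tau)$. The inequality then says that $-A^TA\dot x(\tau)\in\partial\Phi(x(\tau))$, so $x(\cdot)$ is a trajectory.

If $x(\cdot)$ is bounded, choose such points $\tau_i\to\infty$ with $\dot x(\tau_i)\to0$ and $x(\tau_i)\to\bar x$. By (2.2), $\bar x$ is critical and $\mathcal E(\tau_i)\to\Phi(\bar x)$. □

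**Theorem 4.4.** *Suppose that Assumption 3.1 holds and that $f_1$, $f_2$ and $H$ are semialgebraic. The following statements are equivalent.*

(a) *Every trajectory is bounded.*

(b) *For every $x^0\in\operatorname{dom}f_1$ there are $R$ and $\bar\beta$ such that every ADMM sequence started at $x^0$ with $\beta\ge\bar\beta$ satisfies $\sup_k\|x^k\|\le R$.*

*If they hold, then for each $x^0\in\operatorname{dom}f_1$ and all sufficiently large $\beta$, the sequence started at $x^0$ has finite length and converges to a critical point of $\mathcal L_\beta$.*

*Proof.* Suppose that (a) holds and that (b) fails at $x^0$. There are then ADMM sequences with $\beta_j\to\infty$ and $\sup_k\|x_j^k\|\to\infty$. For an integer $R>\|x^0\|$ and large $j$, let $k_j(R)$ be the first index with $\|x_j^k\|>R$. By Lemma 4.1 and a diagonal argument, we may assume that, for every such $R$, the value of $E$ at $k_j(R)$ converges to a number $e(R)$. These numbers are nonincreasing in $R$ and bounded below. Let $e_\infty$ be their limit.

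We claim that $e(R+1)<e(R)$. Otherwise, apply Lemma 4.2 with radius $R+1$, $e=e(R)$, $J=k_j(R)$ and $K=k_j(R+1)$. By (4.4), the individual steps tend to zero uniformly. The lemma then shows that the length between the indices $J$ and $K$ tends to zero. But this length is at least $1-o(1)$, which proves the claim.

By Lemma 2.3(i), we can choose $R$ so that $(e_\infty,e(R)]$ contains no critical value of $\Phi$. Apply Lemma 4.3 with $k_j=k_j(R)$ and radius $R+1$. By (a), the limiting trajectory lies in the ball of radius $R'-1$ for some integer $R'>R$. For each $\tau$ and large $j$, we thus have $k_j(R)+\lceil\beta_j\tau\rceil<k_j(R')$. Hence

$$e_\infty<e(R')\le\mathcal E(\tau)\le e(R).$$

The limit of $\mathcal E$ is then a critical value in $(e_\infty,e(R)]$, a contradiction.

Conversely, suppose that (b) holds. Trajectories are determined by their initial points. Indeed, on a bounded time interval, the local form of (2.1) shows that any two of them satisfy

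$$\frac{d}{d\tau}\|A(x-\tilde x)\|^2\le C\|A(x-\tilde x)\|^2$$

almost everywhere, and Gronwall's inequality applies. By Lemma 4.3 with $k_j=0$, the trajectory from $x^0$ is therefore a limit of uniformly bounded curves. This proves (a).

Finally, assume (b) and fix $\beta\ge\max\{\bar\beta,\beta_R\}$. By Lemma 4.1, $E_k$ decreases to a finite limit $e$ and $D_k\to0$. Lemma 4.2 gives $\sum_kD_k<\infty$. Since $\lambda^k=\nabla_yG(v^k)$, the sequence $\{w^k\}$ has finite length, and its limit is critical. □

We turn to the size of the penalty in Theorem 4.4. The second example is a chain of variables in which each link waits exponentially longer than the previous one. Chains that delay gradient descent for an exponential time were constructed in [5].

Let $n\ge4$ and $N:=n-3$, and define $\chi(t):=1-(2-t)_+^2$ for $t\ge1$. Thus $\chi(1)=0$, $\chi=1$ on $[2,\infty)$, and $0\le\frac{d\chi}{dt}\le2$. In (3.3), take $\xi=(\xi_0,\dots,\xi_N)$ and

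$$\Xi=[1,\infty)^{N+1},\quad h(\xi)=\sum_{i=1}^N\Big(\frac{\chi(\xi_{i-1})}{\xi_i^2}+\frac{\xi_{i-1}-1}{\xi_i^4}\Big),\quad\psi(\xi)=\chi(\xi_{N-1}),\quad\sigma=0.\tag{4.5}$$

On each smooth piece of $f_1$, the diagonal entries of the Hessian are at least $-3$. Each row has at most three other nonzero entries, of absolute value at most $8$. Hence Assumption 3.1 holds with $\omega=27$ in every dimension. We start the ADMM at

$$u_0=16,\qquad z_0=1,\qquad\xi^0=(16,\dots,16).\tag{4.6}$$

**Lemma 4.5.** *Let $\beta\ge2$. For $0\le j<N$, let $K_j$ be the first index with $\xi_j^k\le2$, and suppose that all $K_j$ are finite. Then*

$$16^4+\frac{K_{N-1}-1}\beta\ge\big(4\operatorname{tow}(N+2)\big)^4.$$

*Proof.* The optimality conditions of (3.4) give

$$\beta(\xi_i^{k+1}-\xi_i^k)\ge-\frac{\partial f_1}{\partial\xi_i}(x^{k+1})\ge-4,\tag{4.7}$$

where the derivative is that of the expression in (3.3). So no coordinate of $\xi$ falls by more than $2$ in one step. Put $B_k:=(16^4+k/\beta)^{1/4}$. We claim that

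$$\xi_i^k\ge B_k\qquad\text{whenever }i>j\text{ and }k<K_j.\tag{4.8}$$

This is true for $k=0$. Suppose that it holds for $k$ and that $k+1<K_j$. Then $\xi_i^{k+1}>2$ for all $i\ge j$. Let $\alpha:=\min_{i>j}\xi_i^{k+1}$. At an index attaining this minimum, (4.7) gives

$$\beta(\alpha-B_k)\ge\frac2{\alpha^3}-\frac1{\alpha^4}\ge\frac1{\alpha^3}.$$

On the other hand,

$$\beta(B_{k+1}-B_k)\le\frac1{4B_k^3}\le\frac1{B_{k+1}^3}.$$

These inequalities exclude $\alpha<B_{k+1}$, which proves (4.8). In particular, $K_0\le\dots\le K_{N-1}$.

Set $K_{-1}:=1$ and $b_j:=B_{K_j-1}$, so that $b_{-1}=16$. For $k+1<K_j$, (4.7) and (4.8) give

$$\xi_j^k-\xi_j^{k+1}\le\frac1{\beta B_{k+1}^4}\le4\log\frac{B_{k+1}}{B_k}.$$

The coordinate $\xi_j$ is at least $b_{j-1}$ at the index $K_{j-1}-1$, and at most $4$ at the index $K_j-1$. Summing between these indices gives $b_{j-1}-4\le4\log(b_j/b_{j-1})$. Since $b_{j-1}\ge16$, it follows that

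$$b_j/4\ge\exp(b_{j-1}/4).$$

As $b_{-1}/4=\operatorname{tow}(2)$, we conclude that $b_{N-1}\ge4\operatorname{tow}(N+2)$. □

**Theorem 4.6.** *Let $n\ge4$. The problem given by (3.2), (3.3) and (4.5) is semialgebraic and satisfies Assumption 3.1. All of its trajectories are bounded, and every critical point of $\Phi$ is a global minimizer. The ADMM started at (4.6) converges for all sufficiently large $\beta$, but it does not converge for any $\beta$ with*

$$2\le\beta\le\operatorname{tow}(n-2).$$

*Proof.* **Critical points and trajectories.** On $X$,

$$\Phi(x)=h(\xi)+\frac{\chi(\xi_{N-1})}{u^2}+\frac{z^2}4\ge0.$$

If $j<N$ and $\xi_i=1$ for all $i<j$, the derivative of $\Phi$ in $\xi_j$ is at least $\xi_{j+1}^{-4}$. By induction, a critical point has $\xi_0=\dots=\xi_{N-1}=1$. It also has $z=0$, and so $\Phi=0$ there.

Now consider a trajectory. Let $j<N$, and suppose that $\xi_i=1$ for all $i<j$ from some time on. After that time $\xi_j$ is nonincreasing, and $\dot\xi_j\le-\xi_{j+1}^{-4}$ while $\xi_j>1$. Moreover, $\dot\xi_{j+1}\le(2+4\xi_j)\xi_{j+1}^{-3}$ almost everywhere, so $\xi_{j+1}^4=O(1+\tau)$. Since $\int_0^\infty d\tau/(1+\tau)=\infty$, the coordinate $\xi_j$ reaches $1$ in finite time and stays there.

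By induction this happens for every $j<N$. Afterwards $u$ and $\xi_N$ are constant, so the trajectory is bounded. Theorem 4.4 now gives convergence for all sufficiently large $\beta$.

**A bound on the limit.** Suppose that the ADMM converges for some $\beta\ge2$. Its limit is critical, so $z_k,s_k,\ell_k,r_k\to0$ and all $K_j$ are finite. Since $r_0>0$, Lemma 3.4(i) shows that $r_k>0$ for all $k$. If $u_\infty:=\lim_ku_k$ exceeded $5\beta$, Lemma 3.4(ii) would make $r_k$ eventually nondecreasing, which is impossible. Hence

$$u_\infty\le5\beta.\tag{4.9}$$

**A monotone quantity.** Put $P:=-\frac{z^2}4+\frac{q^2}2-\ell s+\frac\beta2s^2$. Compare $x'$ with $(u,z,\xi')$ in (3.4). Next use that $s'$ minimizes a quadratic with second derivative $\beta+u'^2$, and that $\ell'=\ell-\beta s'$. The result is

$$P'-P\le\psi(\xi')\Big(\frac1{u^2}-\frac1{u'^2}\Big)-\frac\beta2(u'-u)^2-\frac{\beta+u'^2}2(s'-s)^2+\beta s'^2.$$

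Define

$$W:=V-P=\frac\beta2u^2-\frac{\ell^2}{2\beta}-\frac{u^2+\beta}2s^2-\frac{q^2}2+\frac{z^2}4.$$

By (3.7), $u'^2-u^2\le1$. Subtracting the estimate for $P$ from (3.8), and using (3.5), we obtain

$$W'-W\ge\psi(\xi')\Big(\frac3{u'^2}-\frac1{u^2}\Big)+\frac{s^2}2\big(\beta-(u'^2-u^2)\big)\ge\frac{\psi(\xi')}{u'^2}\ge0.\tag{4.10}$$

Thus, by (4.9), $W_k\le\frac\beta2u_\infty^2\le\frac{25}2\beta^3$ for all $k$.

At an index with $u_k=\max_{j\le k}u_j$, (3.7) gives $|\ell_k|\le u_k$, and hence $|q_k|\le1$ and $|u_ks_k|\le2$. At such an index,

$$W_k\ge\frac{3\beta}8u_k^2-\frac52-\frac\beta{32}\ge\frac\beta4u_k^2.$$

It follows that $W_0>0$ and that $u_k^2\le50\beta^2$ for all $k$.

**Conclusion.** We have $\psi(\xi^k)=1$ for $k<K_{N-1}$. Summing (4.10) over these steps gives

$$\frac{K_{N-1}-1}{50\beta^2}\le\frac{25}2\beta^3.$$

By Lemma 4.5,

$$\big(4\operatorname{tow}(N+2)\big)^4\le16^4+625\beta^4<(9\beta)^4.$$

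Since $4\cdot2^t\ge9t$ for $t\ge4$, we conclude that $\beta>\operatorname{tow}(N+1)=\operatorname{tow}(n-2)$. □

**Remark 4.7.** The data in (4.5) consist of $O(n)$ piecewise rational terms whose degrees and coefficients do not depend on $n$. Already for $n=7$, every penalty from $2$ to $2^{65536}$ fails. In contrast to Theorem 3.6, we do not assert that the nonconvergent sequences in Theorem 4.6 are bounded.

## 5 Conclusions

We studied whether the sequence-dependent penalty condition of [8] can be replaced by a threshold fixed in advance. Under the hypotheses of [8] it cannot. One semialgebraic problem with a quartic coupling, and one start, give bounded nonconvergent ADMM sequences for all $\beta\ge2$.

For semialgebraic data and the starts of Definition 2.2, a threshold does exist when all subgradient trajectories of the reduced objective are bounded. In that class it can exceed a tower of exponentials whose height is linear in the dimension. We do not know a matching upper bound, or whether the threshold is bounded by a computable function of the data.
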